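\documentclass[journal,11pt,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{fact}{Fact}
\newtheorem{example}{Example}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\exc}{exc}
\newcommand{\F}{\mathbb{F}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\V}{\mathcal{V}}
\newcommand{\cpop}{\mathit{cPoP}}

\begin{document}
\title{The Price of Linear Private Information Retrieval from Generic MDS Coded Data with Colluding Nodes}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A storage system holds $m$ files under an $(n,k)$ MDS code, and a user wants one of them without revealing its index to any $b\le n-k$ colluding nodes. With a Reed--Solomon code, a download of $n/(n-k-b+1)$ per unit of requested data suffices. We ask what linear schemes must pay when the code was not chosen with privacy in mind. We first show that every MDS code admits a scheme of cost $kn/(n-b)$. We then prove converses for almost all MDS codes of rate bounded away from zero, assuming $m\ge n^4$ and a field characteristic that is large in terms of $n$ and the number of stripes per file. If $b\ge n^{1-o(1)}$, every linear scheme costs at least $(1-o(1))kn/(n-b)$. A sufficiently large multiple of $\log n$ colluding nodes already forces cost $\Omega(n)$. A third converse holds in every characteristic and for any number of stripes: if $n-k$ is fixed and $m\ge n^2$, two colluding nodes force linear schemes to pay $(1-o(1))n$ on almost all codes over a large field. In these regimes this answers the question of Tajeddine, Gnilke and El Rouayheb of whether the code and the retrieval scheme must be designed together. They must, and designing them separately can cost a factor of order $n$.
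\end{abstract}

\section{Introduction}

Suppose that a distributed storage system (DSS) is already running. Its files were encoded with an $(n,k)$ maximum distance separable (MDS) code, chosen for reliability alone and perhaps drawn at random. A user now asks for private information retrieval (PIR): she wants one file, and no group of $b$ spy nodes should learn which one. The operator can look for a PIR scheme that runs on the data as it is stored, or can re-encode everything. How much is lost by the first choice?

Tajeddine, Gnilke and El Rouayheb \cite{TGE} raised this question. They measured a scheme by its download per unit of requested data, the \emph{communication price of privacy} ($\cpop$), and asked whether the best price requires a joint design of code and scheme. For $b=1$ they showed that it does not. For larger $b$ and an arbitrary MDS code they gave the price $k+b$, and more generally $(b+\delta k)/\delta$ with $\delta=\lfloor (n-b)/k\rfloor$. These prices grow with the size of the system, and they were soon improved for Reed--Solomon codes \cite{FGHK}. We show that for most other codes, under the assumptions listed below, linear schemes cannot avoid this growth.

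\begin{example}\label{ex:intro}
Let $n=3k$ and $b=k$. A generalized Reed--Solomon (GRS) code allows $\cpop=3k/(k+1)<3$ \cite{FGHK}. For an arbitrary MDS code, the price stated in \cite{TGE} is $3k/2$. Now draw the code at random over a field of sufficiently large characteristic, with the number of stripes fixed beforehand, and store at least $n^4$ files. By Theorem~\ref{th:exact}, with high probability every linear scheme has $\cpop\ge(1-o(1))\,3k/2$, even if it is tailored to the code that was drawn. The two systems use the same storage and tolerate the same failures, but their prices differ by a factor of about $k/2$.
\end{example}

\noindent{\em Replication-based PIR:} PIR was introduced by Chor et al.\ \cite{CGKS}. For replicated data, the optimal price tends to $n/(n-b)$ as the number of files $m$ grows \cite{SJ}.

\noindent{\em Coded PIR:} Without collusion the limiting price is $n/(n-k)$ for every linear MDS code \cite{TGE,BU}. With collusion, the star product scheme of Freij-Hollanti et al.\ \cite{FGHK} achieves $n/(n-k-b+1)$ on GRS codes. Zhang and Ge \cite{ZG} pointed out that it was unknown whether other codes allow anything similar. They gave a scheme for all MDS codes over large fields with price at most $\binom nk/\binom{n-b}{k}$. Further schemes and converses, for few files or for restricted classes of linear schemes, appear in \cite{SJ2,HFLH,STXZ,SZ}. A converse that holds for every MDS code cannot exceed the GRS price, so it cannot detect the gap in Example~\ref{ex:intro}.

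The closest evidence that the code matters concerns the star product scheme itself. Mirandola and Z\'emor \cite{MZ} showed that, apart from degenerate cases, MDS codes with a star product of minimum dimension are GRS codes. Dinesen et al.\ \cite{DFHJR} showed that two independent random codes typically have a product of maximum dimension, and hence a poor PIR rate. These results leave room for schemes that are adapted to the storage code and mix many stripes and sub-queries. Such schemes have far more free parameters than the code, so a union bound does not exclude them.

\noindent{\em Contributions:} All our lower bounds are for linear schemes, the class studied in \cite{TGE}.
\begin{enumerate}
\item[(i)] Every MDS code over every finite field admits $\cpop=kn/(n-b)$. This is $k$ times the limiting price for replicated data.
\item[(ii)] Let $k/n$ be bounded away from zero, let $m\ge n^4$, and let the characteristic be large in terms of $n$ and the number of stripes. For $b\ge n^{1-o(1)}$ and almost all MDS codes, the price in (i) cannot be improved by more than a factor $1-o(1)$.
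\item[(iii)] Under the same assumptions on $k$, $m$ and the characteristic, a sufficiently large multiple of $\log n$ spies forces a price $\Omega(n)$ for almost all MDS codes.
\item[(iv)] For fixed $n-k$, $b\ge2$ and $m\ge n^2$, the price is at least $(1-o(1))n$ for every MDS code that passes an explicit rank test. Almost all codes over a large field pass it. Here the characteristic and the number of stripes are unrestricted.
\end{enumerate}

To prove (ii) and (iii), we show that a cheap scheme forces many linear relations among subspaces in rather general position. It suffices to rule out these relations for one complex matrix, which need not be MDS, because the conclusion then passes to almost all codes. We build such matrices from sparse graphs.

Several tools come from other areas. The rescaling of subspaces goes back to Forster \cite{Forster} and Bennett et al.\ \cite{BCCT}. Its use with a second moment bound on rank follows work on design matrices \cite{DGOS}. We combine local codes in the manner of Tanner \cite{Tanner}. Using extractors and expanders to pass a square root barrier follows constructions of Euclidean sections of $\ell_1$ \cite{Indyk,GLR}; since we deal with subspaces, we need the quantum-proof extractors of \cite{DPVR}. The proof of (iv) uses an argument of Flanders \cite{Flanders}.

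\section{Model}\label{sec:model}

\noindent{\em Distributed Storage Systems:} Let $\F=GF(q)$. The code has a $k\times n$ generator matrix $G$ with columns $g_1,\dots,g_n$, any $k$ of which are independent. The files are matrices $X^1,\dots,X^m\in\F^{\alpha\times k}$, whose $\alpha$ rows are called stripes. Node $j$ stores the vector $\mathbf w_j\in\F^{m\alpha}$ made of $X^1g_j,\dots,X^mg_j$. Taking the file symbols in an extension of $\F$, as in \cite{TGE}, changes nothing below. Throughout, $1\le b\le n-k$.

\noindent{\em PIR:} The index $f$ of the wanted file is uniform in $[m]$.

\begin{definition}
In a \emph{linear PIR scheme}, the user draws random matrices $Q_j\in\F^{\rho_j\times m\alpha}$, $j\in[n]$, independently of the data, and node $j$ returns $Q_j\mathbf w_j$. The responses must always determine $X^f$, given $f$ and the queries. For every set $T$ of at most $b$ nodes, $Q_T=(Q_j)_{j\in T}$ must be independent of $f$. The price of the scheme is
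\[
\cpop=\frac{N}{k\alpha},\qquad N=\E\sum_{j}\rho_j .
\]
\end{definition}

The query distribution is arbitrary and may depend on $G$. The numbers $\rho_j$ may be random, unequal or zero.

\begin{definition}\label{def:almost}
Fix $n,k,\alpha$. A statement holds for \emph{almost all MDS codes in large characteristic} if there are a nonzero integer polynomial $\Pi$ in the entries of $G$ and a number $p_0$, neither depending on $m$, with the following property. Over every finite field of characteristic at least $p_0$, the statement holds for every MDS generator matrix with $\Pi(G)\ne0$.
\end{definition}

We may take $p_0$ larger than the absolute values of the coefficients of $\Pi$. By the Schwartz--Zippel lemma, a uniformly random $G$ is then MDS and has $\Pi(G)\neq0$ with probability $1-O(1/q)$, with a constant that does not depend on the field.

\noindent{\em Notation:} For a subspace $K\subseteq W^n$, we write $K_j$ and $K_T$ for its projections on coordinate $j$ and on the coordinates in $T$. We put $K[T]=\{v\in K:v_T=0\}$ and $h(K)=\sum_j\dim K_j$. For any vector space $W$, define
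\[
\Phi:W^n\to\F^k\otimes W,\qquad \Phi(v)=\sum_j g_j\otimes v_j .
\]
When $W=\F^{\alpha\times k}$ and $x\in\F^\alpha$, we put $\iota(x)=\sum_{u=1}^k \mathbf e_u\otimes x\mathbf e_u^T$, where the $\mathbf e_u$ are standard basis vectors.

\section{Main Results}\label{sec:main}

Theorems~\ref{th:scheme}, \ref{th:exact}, \ref{th:log} and \ref{th:high} are proved in Sections~\ref{sec:scheme}, \ref{sec:exact}, \ref{sec:log} and \ref{sec:high}, respectively.

\begin{theorem}\label{th:scheme}
For every $(n,k)$ MDS code over $GF(q)$, every $b\le n-k$ and every $m$, there is a linear PIR scheme over $GF(q)$ with
\[
\cpop=\frac{kn}{n-b}.
\]
It has $\alpha=(n-b)s$ stripes, where $s$ is any integer with $q^s>k(n-b)\binom nb$.
\end{theorem}

\begin{theorem}\label{th:exact}
For all $R,\varepsilon\in(0,1)$ there are $c>0$ and $n_0$ such that the following holds. Let $n\ge n_0$, $k\ge Rn$, $n^{1-c}\le b\le n-k$ and $\alpha\geq1$. For almost all MDS codes in large characteristic, every linear PIR scheme with $\alpha$ stripes and $m\ge n^4$ files has
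\[
\cpop\ge(1-\varepsilon)\frac{kn}{n-b}.
\]
\end{theorem}

\begin{theorem}\label{th:log}
For every $R\in(0,1)$ there are $c,A>0$ and $n_0$ such that the following holds. Let $n\ge n_0$, $k\ge Rn$, $A\ln n\le b\le n-k$ and $\alpha\ge1$. For almost all MDS codes in large characteristic, every linear PIR scheme with $\alpha$ stripes and $m\ge n^4$ files has $\cpop\ge cn$.
\end{theorem}

In these two theorems the bounds and the constants $c,A,n_0$ do not depend on $\alpha$, but $\Pi$ and $p_0$ may. The next theorem has no such dependence.

\begin{theorem}\label{th:high}
Consider an $(n,k)$ MDS code over any finite field, with $r=n-k\ge b\ge2$. Suppose that no nonzero homogeneous polynomial of degree $t\geq 1$ vanishes on all the columns of an $r\times n$ parity check matrix. Then every linear PIR scheme, with any number of stripes, satisfies
\[
\Big(1+\frac{2n}{m}\Big)\cpop\ \ge\ n-(r-1)\left(n-\binom{t+r-2}{r-1}\right).
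\]
In particular, fix $r$ and let $m\ge n^2$. Then all but a fraction $O(n^r/q)$ of the $r\times n$ matrices over $GF(q)$ are parity check matrices of MDS codes on which every linear scheme has $\cpop\ge n-O(n^{1-1/(r-1)})$.
\end{theorem}

\begin{example}
Take $(n,k)=(105,102)$ and $b=2$. A GRS code allows the price $52.5$. If the $105$ parity check columns lie on no plane curve of degree $13$, which is a condition on a single determinant, then every linear scheme pays at least $77/(1+210/m)$.
\end{example}

\section{PIR Scheme Construction and Proof for $b\le n-k$}\label{sec:scheme}

\subsection{PIR scheme construction}

Put $e=n-b\ge k$. We look for $e\times k$ matrices $A_1,\dots,A_n$ over $GF(q^s)$ such that the $ke\times ke$ matrix $[\,g_j\otimes A_j\,]_{j\notin T}$ is invertible for every set $T$ of $b$ nodes.

For a single $T$, label the other nodes by $\mathbb Z_e$ and let $A_j$ have columns $\mathbf e_j,\dots,\mathbf e_{j+k-1}$. Each basis vector is used by exactly $k$ nodes. Up to permutations, the matrix is then a direct sum of $k\times k$ submatrices of $G$, so it is invertible. Hence the product of the determinants over all $T$ is a nonzero polynomial in the entries of the $A_j$. Its degree is $ke\binom nb<q^s$, so suitable $A_j$ exist.

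Regard $GF(q^s)$ as $\F^s$ and take the direct sum of $k$ copies of each $A_j$. This gives $\F$-linear maps $A_j:\F^\rho\to W=\F^{\alpha\times k}$, with $\rho=k^2s$ and $\alpha=es$. The map
\[
\Psi(z_1,\dots,z_n)=\sum_j g_j\otimes A_jz_j
\]
is a bijection onto $\F^k\otimes W$ whenever $b$ of its arguments are held fixed.

Independently for each file $i$ and stripe $a$, the user draws $z^{i,a}$ uniformly among the solutions of
\[
\Psi(z^{i,a})=\begin{cases}\iota(\mathbf e_a),&i=f,\\0,&i\ne f.\end{cases}
\]
Column $(i,a)$ of $Q_j$ is $z^{i,a}_j$.

\subsection{Proof of Theorem~\ref{th:scheme}}

\noindent{\em Decodability:} Let $x^{i,a}$ be row $a$ of $X^i$. Then
\[
\sum_jA_jQ_j\mathbf w_j=\sum_{i,a}\sum_j(x^{i,a}g_j)A_jz^{i,a}_j=\sum_{i,a}(x^{i,a}\otimes \mathrm{id})\Psi(z^{i,a})=\sum_a\mathbf e_ax^{f,a}=X^f .
\]

\noindent{\em Privacy:} If $|T|=b$, each value of $z^{i,a}_T$ extends to exactly one solution. So $Q_T$ is uniform for every $f$.

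\noindent{\em cPoP:} The price is $n\rho/(k\alpha)=kn/(n-b)$. \hfill$\square$

\begin{remark}
We have $kn/(n-b)\le(b+\delta k)/\delta$, with equality when $k$ divides $n-b$. The privacy argument for Theorem~3 of \cite{TGE} needs the masks of any $b$ nodes to be independent. This fails when $b>k$ and $\delta\ge2$, because the masks of the first $\delta k$ nodes are combinations of only $k$ random vectors. Theorem~\ref{th:scheme} shows that the price stated there is nevertheless achievable.
\end{remark}

\section{From PIR Schemes to Families of Subspaces}\label{sec:reduction}

\subsection{The subspaces of a scheme}\label{sec:subspaces}

Take any linear scheme, and fix $f$ and a realization of the queries. Let $W=\F^{\alpha\times k}$. The responses are linear in the data and determine $X^f$. So there are linear maps $A_j:\F^{\rho_j}\to W$ with $\sum_jA_jQ_j\mathbf w_j=X^f$ for all data.

Let $v^{i,a}_j$ be the image under $A_j$ of column $(i,a)$ of $Q_j$. Let $D^+\subseteq W^n$ be the span of all the $v^{i,a}$, and let $D$ be the span of those with $i\ne f$. Clearly $\dim D_j^+\le\rho_j$. Comparing coefficients in the decoding identity gives $\Phi(v^{i,a})=0$ for $i\ne f$ and $\Phi(v^{f,a})=\iota(\mathbf e_a)$. Hence there is a linear surjection $\xi:D^+\to\F^\alpha$ with kernel $D$ such that
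\begin{equation}\label{eq:decode}
\Phi(v)=\iota(\xi(v)),\qquad v\in D^+ .
\end{equation}
Define $\Delta(T)=\dim D^+_T-\dim D_T$.

\begin{lemma}\label{lem:privacy}
If $|T|\le b$, then $\E\,\Delta(T)\le\frac1m\E\sum_{j\in T}\rho_j$, the expectations being over $f$ and the queries.
\end{lemma}

\begin{proof}
Stack the matrices $Q_j$, $j\in T$, and let $Z_i$ be the span of the columns belonging to file $i$. Put $\delta_i=\dim\sum_{l}Z_l-\dim\sum_{l\ne i}Z_l$. Then $\delta_i\le\dim\sum_{l\le i}Z_l-\dim\sum_{l<i}Z_l$, so $\sum_i\delta_i\le\sum_{j\in T}\rho_j$. The spaces $D^+_T$ and $D_T$ are the images of $\sum_lZ_l$ and $\sum_{l\ne f}Z_l$ under one linear map, so $\Delta(T)\le\delta_f$. Finally, the $\delta_i$ are functions of $Q_T$, and $f$ is uniform and independent of $Q_T$.
\end{proof}

Counting dimensions gives, for all sets $S$ and $T$,
\begin{equation}\label{eq:short}
\dim D^+[T]/D[T]=\alpha-\Delta(T),\qquad \dim D^+[T]_S-\dim D[T]_S=\Delta(T\cup S)-\Delta(T).
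\end{equation}
From now on we extend these spaces to the algebraic closure of $\F$. No dimension changes.

\subsection{Sparse families and spreading matrices}

Let $\V=(V_j)$ be a finite family of subspaces of a finite-dimensional space $W$. Put $|\V|=\sum_j\dim V_j$, and $\mu(U)=\sum_j\dim(V_j\cap U)$ for a subspace $U$. The family is \emph{$\kappa$-sparse} if $\mu(U)\le\kappa\dim U$ for all $U$. Shrinking the $V_j$ preserves this property.

A \emph{$\kappa$-core} of $\V$ is a subspace $U$ that maximizes $\mu(U)-\kappa\dim U$.

\begin{lemma}\label{lem:core}
If $U$ is a $\kappa$-core, then $\kappa\dim U\le\mu(U)\le|\V|$, and the images of the $V_j$ in $W/U$ form a $\kappa$-sparse family.
\end{lemma}

\begin{proof}
For the first claim compare $U$ with $0$. For $U'\supseteq U$, the images meet $U'/U$ in total dimension $\mu(U')-\mu(U)$, which is at most $\kappa\dim(U'/U)$ by maximality.
\end{proof}

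\begin{definition}
A $k\times n$ matrix $G$ over an algebraically closed field is \emph{$(\kappa,\gamma)$-spreading up to dimension $e$} if, for every $\kappa$-sparse family $\V=(V_1,\dots,V_n)$ in a space of dimension at most $e$, the kernel of $\Phi$ on $\bigoplus_jV_j$ has dimension at most $|\V|/\gamma$. It is \emph{$(\kappa,\gamma)$-spreading} if this holds for all $e$.
\end{definition}

\begin{proposition}\label{prop:cost}
Let $G$ be $(\kappa,\gamma)$-spreading up to dimension $k\alpha$ over the algebraic closure of $\F$. Let $s=\lceil4n\ln n/\gamma\rceil$, and suppose that $b\ge s+1$ and $m\ge n^4$. Then every linear PIR scheme with $\alpha$ stripes satisfies
\[
\frac1{\cpop}\le\frac{n-b+s+1}{n\kappa}+\frac2{n^2}.
\]
\end{proposition}

\begin{proof}
Let $T$ consist of the $b-s-1$ nodes with the largest $\E\rho_j$. Fix $f$ and the queries. Let $U$ be a $\kappa$-core of the family $(D^+[T]_j)_j$, so that $\dim U\le\kappa^{-1}\sum_{j\notin T}\rho_j$. Let $K\subseteq K^+$ be the images of $D[T]\subseteq D^+[T]$ in $(W/U)^n$, and put $a=\dim K^+/K$.

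If $v\in D^+[T]$ maps into $K$, then \eqref{eq:decode} shows that $\xi(v)\mathbf e_u^T\in U$ for all $u\in[k]$. The vectors $x$ with $x\mathbf e_u^T\in U$ for all $u$ form a space of dimension at most $\dim U/k$. By \eqref{eq:short},
\begin{equation}\label{eq:alow}
a\ge\alpha-\Delta(T)-\dim U/k .
\end{equation}

To bound $a$ from above, draw nodes $j_1,\dots,j_{s+1}$ independently and uniformly from $[n]$. Let $S'$ be the set of the first $s$ and $S$ the set of all of them. Requiring a random coordinate to vanish lowers the dimension of a subspace $K'$ by $h(K')/n$ on average.

For $K'\subseteq K$, the family $(K'_j)$ is $\kappa$-sparse by Lemma~\ref{lem:core}, and $\Phi(K')=0$. The spreading property gives $h(K')\ge\gamma\dim K'$. Therefore
\[
\E_S\dim K[S']\le \exp(-\gamma s/n)\dim K\le n^{-4}\sum_j\rho_j .
\]
Every subspace satisfies $h(K')\ge\dim K'$, and $\dim K^+[S']\le a+\dim K[S']$. Hence
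\[
\E_S\dim K^+[S]\le(1-1/n)\,a+n^{-4}\sum_j\rho_j .
\]
On the other hand, $K^+_S/K_S$ is a quotient of $D^+[T]_S/D[T]_S$. By \eqref{eq:short},
\[
\dim K^+[S]\ge a-\dim K_S^+/K_S\ge a-\Delta(T\cup S)+\Delta(T).
\]
The last two inequalities give $a\le n^{-3}\sum_j\rho_j+n\,\E_S\Delta(T\cup S)-n\Delta(T)$. With \eqref{eq:alow},
\[
\alpha\le\frac1{k\kappa}\sum_{j\notin T}\rho_j+n^{-3}\sum_j\rho_j+n\,\E_S\Delta(T\cup S).
\]
Now average over $f$ and the queries. Since $|T\cup S|\le b$, Lemma~\ref{lem:privacy} bounds the last term by $nN/m\le N/n^3$. By the choice of $T$, we have $\E\sum_{j\notin T}\rho_j\le N(n-b+s+1)/n$. Multiplying by $k/N$ completes the proof.
\end{proof}

\subsection{From one complex matrix to almost all codes}

When $W$ is a complex inner product space, $P_j$ denotes the orthogonal projection on $V_j$ and $P_U$ that on $U$. We have
\begin{equation}\label{eq:trace}
\mu(U)\le\tr\Big(P_U\sum_jP_j\Big).
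\end{equation}
So $\sum_jP_j\preceq\kappa I$ implies that $\V$ is $\kappa$-sparse. The converse is a form of the scaling theorems in \cite{Forster,BCCT}. A proof is included in the Appendix.

\begin{lemma}\label{lem:scale}
If a family of complex subspaces is $\kappa$-sparse and $\kappa'>\kappa$, then $\sum_jP_j\preceq\kappa'I$ for some inner product on $W$.
\end{lemma}

\begin{lemma}\label{lem:transfer}
Suppose that some $G_0\in\C^{k\times n}$ is $(\kappa',\gamma)$-spreading, and let $\kappa<\kappa'$. For every $e$ there are a nonzero integer polynomial $\Pi$ and a number $p_0$ such that, over any algebraically closed field of characteristic at least $p_0$, every $G$ with $\Pi(G)\ne0$ is $(\kappa,\gamma)$-spreading up to dimension $e$.
\end{lemma}

\begin{proof}
For $e'\le e$, consider the tuples of orthogonal projections on $\C^{e'}$ with $\sum_jP_j\preceq\kappa'I$. They form a compact set, on which the ranks of the $P_j$ are locally constant. For $G=G_0$, each such tuple satisfies
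\[
\rank[\,g_1\otimes P_1\ \cdots\ g_n\otimes P_n\,]\ge(1-1/\gamma)\sum_j\rank P_j .
\]
Rank is lower semicontinuous. By compactness, the inequality holds for all these tuples and all $G$ in a Euclidean neighborhood of $G_0$. By Lemma~\ref{lem:scale}, every $G$ in that neighborhood is $(\kappa,\gamma)$-spreading up to dimension $e$.

This property of $G$ is a first-order formula in the language of rings, since it quantifies over matrices of bounded size and involves finitely many rank conditions. By quantifier elimination \cite{Marker}, it is equivalent over $\C$ to a Boolean combination of integer polynomial equations. Let $\Pi$ be the product of the nonzero polynomials that occur. The truth value is constant on $\{\Pi\ne0\}$, and this set meets the neighborhood.

Thus the sentence ``every $G$ with $\Pi(G)\ne0$ has the property'' is true in $\C$. A first-order sentence true in $\C$ is true in all algebraically closed fields of sufficiently large characteristic \cite{Marker}.
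\end{proof}

It remains to construct the matrices $G_0$. Both constructions use the bipartite Ramanujan graphs of Lubotzky, Phillips and Sarnak \cite{LPS}. The range of sizes below follows from the prime number theorem in arithmetic progressions.

\begin{fact}\label{fact:lps}
Let $d-1$ be a prime congruent to $1$ modulo $4$. For all large $x$ there is a $d$-regular bipartite graph with $\nu\in[x,2x]$ vertices on each side and girth at least $\log_d\nu$, whose biadjacency matrix is $\frac d\nu\mathbf1\mathbf1^T+B$ with operator norm $\|B\|\le2\sqrt d$.
\end{fact}

\section{Matrix Construction and Proof for $b\ge n^{1-c}$}\label{sec:exact}

\subsection{A spreading matrix from a graph of large girth}

\begin{proposition}\label{prop:tree}
For all $R,\varepsilon\in(0,1)$ there is $c\in(0,1/2)$ such that, for all large $n$ and $Rn\le k\le n$, some $G_0\in\C^{k\times n}$ is $((1-\varepsilon)k,\,n^{2c})$-spreading.
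\end{proposition}

\begin{proof}
We find norms in which every kernel vector grows geometrically with the distance from any given node. This leaves room for only a small kernel.

\noindent{\em The matrix:} Put $\lambda=1-\varepsilon/2$ and $\theta=1-\varepsilon/4$, and fix $\eta\in(0,1)$ with $\lambda<(1-\eta)^2\theta$. Take a graph from Fact~\ref{fact:lps} with $2n\le\nu\le4n$, where $d$ is a large constant depending on $R$ and $\varepsilon$. Choose $k$ vertices on one side and call them \emph{checks}. Put $w=dk/\nu\ge dR/4$.

For a vertex $j$ on the other side, let $w_j$ be the number of adjacent checks. Then $\sum_j(w_j-w)^2\le\|B\|^2k\le4dk$. So at most $4\nu/(\eta^2w)\le\nu/2$ vertices have $w_j<(1-\eta)w$. Choose $n$ of the others and call them \emph{nodes}.

Let $G_0$ be the $0$-$1$ adjacency matrix between checks and nodes. It differs from $\frac wk\mathbf1\mathbf1^T$ by a matrix of norm at most $2\sqrt d$. Put $\ell=(1-\eta)w-1$, so that every node has at least $\ell+1$ checks. For $d$ large enough,
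\begin{equation}\label{eq:theta}
(w\sqrt\lambda+2\sqrt d)^2<\theta\ell^2 .
\end{equation}

\noindent{\em The norms:} Let $\V$ be $(1-\varepsilon)k$-sparse. By Lemma~\ref{lem:scale} we may assume $\sum_jP_j\preceq\lambda kI$. For a tuple $Y=(Y_u)$ of Hermitian operators indexed by the checks, define
\[
\mathcal T(Y)_j=P_j\Big(\sum_{u\sim j}Y_u\Big)P_j .
\]
We use the Hilbert--Schmidt norm $\|\cdot\|_2$ on operators and on tuples. The mean $\bar Y$ of the $Y_u$ satisfies
\[
\sum_j\|P_j\bar YP_j\|_2^2\le\sum_j\tr(\bar YP_j\bar Y)\le\lambda k\|\bar Y\|_2^2\le\lambda\|Y\|_2^2 .
\]
The tuple $(\sum_{u\sim j}Y_u-w\bar Y)_j$ has norm at most $2\sqrt d\,\|Y\|_2$. Hence $\|\mathcal T\|\le w\sqrt\lambda+2\sqrt d$. By \eqref{eq:theta}, the map $\mathcal L=\ell^{-2}\mathcal T^*\mathcal T$ has norm less than $\theta$.

Explicitly, $\mathcal L(Y)_u=\ell^{-2}\sum_{j\sim u}\mathcal T(Y)_j$, so $\mathcal L$ preserves positive semidefiniteness. Fix
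\[
Y=\sum_{i\ge0}(\mathcal L/\theta)^i(I,\dots,I),\qquad Z_j=\ell^{-2}\mathcal T(Y)_j .
\]
Then $Y_u\succeq I$, each $Z_j$ is positive definite on $V_j$, and
\begin{equation}\label{eq:ZY}
\sum_{j\sim u}Z_j=\mathcal L(Y)_u\preceq\theta Y_u .
\end{equation}
Put $|x|_u^2=x^*Y_u^{-1}x$ for $x\in W$. Put $|x|_j^2=x^*Z_j^{-1}x$ for $x\in V_j$, with the inverse taken on $V_j$.

We need two inequalities. First, if $x\in V_j$ and $\mathcal U$ is a set of at least $\ell$ checks adjacent to $j$, then
\begin{equation}\label{eq:node}
|x|_j^2\le\sum_{u\in\mathcal U}|x|_u^2 .
\end{equation}
Indeed, with $y=Z_j^{-1}x$, the Cauchy--Schwarz inequality gives
\[
\ell|x|_j^2\le\sum_{u\in\mathcal U}y^*x\le\Big(\sum_{u\sim j}y^*Y_uy\Big)^{1/2}\Big(\sum_{u\in\mathcal U}|x|_u^2\Big)^{1/2}=\ell|x|_j\Big(\sum_{u\in\mathcal U}|x|_u^2\Big)^{1/2}.
\]
Second, if $x=\sum_{j\sim u}x_j$ with $x_j\in V_j$, then
\begin{equation}\label{eq:check}
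|x|_u^2\le\theta\sum_{j\sim u}|x_j|_j^2 .
\end{equation}
Indeed, with $y=Y_u^{-1}x$ we have $|x|_u^2=\sum y^*x_j\le(\sum y^*Z_jy)^{1/2}(\sum|x_j|_j^2)^{1/2}$, and $\sum y^*Z_jy\le\theta|x|_u^2$ by \eqref{eq:ZY}.

\noindent{\em The kernel:} Let $v$ lie in the kernel $K$ of $\Phi$ on $\bigoplus V_j$. This means that $\sum_{j\sim u}v_j=0$ for every check $u$. Let $L$ be the largest integer with $4L<\log_d\nu$. The ball of radius $2L$ around any node $j_0$ is a tree rooted at $j_0$. Let $\mathcal E_i$ be the sum of $|v_j|_j^2$ over the nodes at distance $2i$ from $j_0$.

For $i<L$, a node $j$ at distance $2i$ has at least $\ell$ child checks. At each of them, $-v_j$ is the sum of the $v_{j'}$ over the children $j'$ of that check. Different checks have disjoint sets of children. So \eqref{eq:node} and \eqref{eq:check} give $\mathcal E_i\le\theta\mathcal E_{i+1}$, and
\[
|v_{j_0}|_{j_0}^2\le\theta^L\sum_j|v_j|_j^2 .
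\]
Give $\bigoplus V_j$ the inner product with squared norm $\sum_j|v_j|_j^2$. The last inequality says that every diagonal block of the orthogonal projection on $K$ has operator norm at most $\theta^L$. Taking the trace gives $\dim K\le\theta^L|\V|$. Since $d$ is constant, $\theta^{-L}\ge n^{2c}$ for some $c\in(0,1/2)$ and all large $n$.
\end{proof}

\subsection{Proof of Theorem~\ref{th:exact}}

Apply Proposition~\ref{prop:tree} with $\varepsilon/4$, and then Lemma~\ref{lem:transfer} with $\kappa=(1-\varepsilon/2)k$ and $e=k\alpha$. Almost all MDS codes in large characteristic are thus $(\kappa,n^{2c})$-spreading up to dimension $k\alpha$.

For large $n$, the number $s=\lceil4n^{1-2c}\ln n\rceil$ satisfies $s+1\le n^{1-c}\le b$. Also $n-b\ge k\ge Rn$. Proposition~\ref{prop:cost} gives
\[
\frac1{\cpop}\le\frac{n-b+s+1}{(1-\varepsilon/2)kn}+\frac2{n^2}=\frac{1+o(1)}{1-\varepsilon/2}\cdot\frac{n-b}{kn},
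\]
where the $o(1)$ is uniform in $k$, $b$, $\alpha$ and $m$. The theorem follows. \hfill$\square$

\section{Matrix Construction and Proof for $b\ge A\ln n$}\label{sec:log}

To use Proposition~\ref{prop:cost} with logarithmic $b$, we need both $\kappa$ and $\gamma$ to be of order $n$. In this section all spaces are complex.

\subsection{Rigid matrices}

\begin{definition}
A matrix with columns $g_j$ is \emph{$\kappa$-rigid} if the following holds for matrices $M_j$ of any common size. If $\sum_jg_j\otimes M_j=0$, and both the family of column spaces and the family of row spaces of the $M_j$ are $\kappa$-sparse, then all $M_j$ are zero.
\end{definition}

Rigidity is preserved by adding rows, deleting columns, or decreasing $\kappa$.

\begin{lemma}\label{lem:rigidspread}
A $\kappa$-rigid matrix is $(\kappa,\kappa)$-spreading.
\end{lemma}

\begin{proof}
Let $K$ be the kernel of $\Phi$ for a $\kappa$-sparse family $\V$, and suppose that $\kappa\dim K>|\V|$. Choose $K_0\subseteq K$ maximizing $\kappa\dim K_0-h(K_0)$. Since $h(K)\le|\V|$, we have $K_0\ne0$.

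The coordinate maps $M_j:K_0\to W$ satisfy $\sum g_j\otimes M_j=0$, and their column spaces are $\kappa$-sparse. Any subspace of the dual of $K_0$ is the annihilator of some $K'\subseteq K_0$. It meets the row space of $M_j$ in dimension $\dim M_jK_0-\dim M_jK'$. These dimensions add up to $h(K_0)-h(K')$, which is at most $\kappa\dim(K_0/K')$ by maximality. So the row spaces are $\kappa$-sparse as well. Rigidity gives $K_0=0$, a contradiction.
\end{proof}

For a set $J$ of indices, define the \emph{excess}
\[
\exc_\tau(\V,J)=\max_U\Big(\sum_{j\in J}\dim(V_j\cap U)-\tau\dim U\Big).
\]
For any inner product, with $S_J=\sum_{j\in J}P_j$, inequality \eqref{eq:trace} gives
\begin{equation}\label{eq:exc}
\exc_\tau(\V,J)\le\max_U\tr\big(P_U(S_J-\tau I)\big).
\end{equation}

\begin{lemma}\label{lem:glue}
Let $\mathcal J$ be a list of sets that covers every index exactly $w$ times. For each $J\in\mathcal J$ take a $6\tau$-rigid matrix with columns indexed by $J$, and pad it with zero columns. Stack these matrices. If every $\kappa$-sparse family satisfies
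\begin{equation}\label{eq:glue}
\sum_{J\in\mathcal J}\exc_\tau(\V,J)\le\tfrac25\,w|\V|,
\end{equation}
then the stacked matrix is $\kappa$-rigid.
\end{lemma}

\begin{proof}
Let $M_j\in W\otimes W'$ satisfy the relation of the stacked matrix, with $\kappa$-sparse families $\V$ and $\V'$ of column and row spaces. Both $|\V|$ and $|\V'|$ equal $\sum_j\rank M_j$.

Fix $J$, and let $U$ and $U'$ be $6\tau$-cores of $(V_j)_{j\in J}$ and $(V'_j)_{j\in J}$. For $j\in J$, the images of the $M_j$ in $(W/U)\otimes(W'/U')$ satisfy the local relation. Their column and row spaces are $6\tau$-sparse by Lemma~\ref{lem:core}, so these images vanish. Therefore
\[
\rank M_j\le\dim(V_j\cap U)+\dim(V_j'\cap U'),\qquad j\in J.
\]
By Lemma~\ref{lem:core}, $\tau\dim U$ is at most one sixth of $\sum_{j\in J}\dim(V_j\cap U)$. So this sum is at most $\frac65\exc_\tau(\V,J)$, and likewise for $\V'$. Summing over $J$ and using \eqref{eq:glue} gives $w|\V|\le\frac{24}{25}w|\V|$. Hence all $M_j$ are zero.
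\end{proof}

\subsection{Construction of a rigid matrix}

We raise the rigidity in three stages: to nearly the square root of the length, then beyond the square root, and finally to a constant fraction of the length.

\begin{lemma}\label{lem:step1}
For $t\ge2$ and $a\ge1$ there is an $a\times t$ matrix that is $\frac14\sqrt{a/\ln t}$-rigid.
\end{lemma}

\begin{proof}
Let $\kappa=\frac14\sqrt{a/\ln t}$. Take columns with independent random entries $\pm1/\sqrt a$. By Hoeffding's inequality, a given pair has $|g_i^*g_j|>1/(2\kappa)$ with probability at most $2/t^2$. So we can fix unit columns for which no pair does.

Suppose that matrices $M_j$, not all zero, violate rigidity, and let $\V$ be the family of their column spaces. Choose an inner product with $S=\sum_jP_j\preceq2\kappa I$. On $\bigoplus V_j$ we have $\Phi^*\Phi=I+H$, where $H$ has zero diagonal blocks and off-diagonal blocks $(g_i^*g_j)P_iP_j$. Since $H$ acts as $-1$ on the kernel of $\Phi$,
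\[
\dim\ker\Phi\le\|H\|_2^2\le\frac{\tr S^2}{4\kappa^2}\le\frac{|\V|}{2\kappa}.
\]
But the kernel contains all vectors $(M_jx)_j$. They form a space whose dimension is that of the sum of the row spaces. By sparsity of the row spaces this is at least $|\V|/\kappa$, a contradiction.
\end{proof}

The next stage uses the following special case of the theorem of De, Portmann, Vidick and Renner \cite[Cor.~5.4]{DPVR} that Trevisan's extractor is quantum-proof. Here $\|\cdot\|_1$ is the trace norm.

\begin{fact}\label{fact:ext}
For all large $L$ there is a function $\mathrm{Ext}:\{0,1\}^L\times\{0,1\}^\sigma\to\{0,1\}^\ell$, with $\sigma=O(\log^3L)$ and $\ell=\lfloor L/5\rfloor$, that has the following property. Let $\omega_j$, $j\in\{0,1\}^L$, be positive semidefinite operators of total trace $1$. Suppose that $\omega_j\preceq2^{-L/4}\omega$ for all $j$ and some positive semidefinite $\omega$ of trace $1$. Then
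\[
2^{-\sigma}\sum_{y,z}\Big\|\sum_{j:\,\mathrm{Ext}(j,y)=z}\omega_j-2^{-\ell}\sum_j\omega_j\Big\|_1\le\frac15 .
\]
\end{fact}

\begin{lemma}\label{lem:step2}
For all large $t$ there is a $t^{0.55}$-rigid matrix with $t$ columns and at most $t^{0.96}$ rows.
\end{lemma}

\begin{proof}
For $t=2^L$ we obtain rigidity $t^{0.56}/4$ with $t^{0.95+o(1)}$ rows. The general case follows by rounding up and deleting columns.

Let $\mathcal J$ consist of the sets $\{j:\mathrm{Ext}(j,y)=z\}$, one for each pair $(y,z)$. They cover every index $w=2^\sigma=t^{o(1)}$ times. Put $\tau=t^{0.36}$ and $\kappa=2^{\ell-1}\tau\ge t^{0.56}/4$. For large $t$, Lemma~\ref{lem:step1} gives each set a $6\tau$-rigid matrix with $\lceil t^{3/4}\rceil$ rows. This makes $t^{0.95+o(1)}$ rows in all. It remains to check \eqref{eq:glue}.

Let $\V$ be $\kappa$-sparse, let $U$ be a $\tau$-core of $\V$, and put $\V^0=(V_j\cap U)$. Writing bars for images in $W/U$, any subspace $U'$ satisfies
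\[
\dim(V_j\cap U')\le\dim(V_j\cap U\cap U')+\dim(\bar V_j\cap\bar U'),\qquad\dim U'=\dim(U\cap U')+\dim\bar U'.
\]
Since $(\bar V_j)$ is $\tau$-sparse, it follows that $\exc_\tau(\V,J)\le\exc_\tau(\V^0,J)$. If $U=0$ we are done.

Otherwise choose an inner product on $U$ for which the projections $P_j$ of $\V^0$ have sum $S\preceq2\kappa I=2^\ell\tau I$. Since $|\V^0|\ge\tau\dim U$, Fact~\ref{fact:ext} applies to $\omega_j=P_j/|\V^0|$ with $\omega=I/\dim U$. By \eqref{eq:exc},
\[
\sum_J\exc_\tau(\V^0,J)\le\sum_J\|S_J-2^{-\ell}S\|_1\le\tfrac15w|\V^0|\le\tfrac15w|\V|. \qedhere
\]
\end{proof}

\begin{proposition}\label{prop:linear}
For every $R\in(0,1)$ there is $c_1>0$ such that, for all large $n$ and all $k\ge Rn$, some $G_0\in\C^{k\times n}$ is $c_1n$-rigid.
\end{proposition}

\begin{proof}
Take a graph from Fact~\ref{fact:lps} with $n/d^2\le\nu\le2n/d^2$, where $d$ is a large constant depending on $R$. Index the rows of its biadjacency matrix by the left vertices, and write the neighbors of a left vertex $x$ as $\Gamma(x,a)$, $a\in\mathbb Z_d$.

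The columns of our matrix are indexed by the $\nu d^2\ge n$ tuples $j=(x,a_1,a_2,a_3)$ with $a_1+a_2+a_3=0$. Put $u_i(j)=\Gamma(x,a_i)$. For $i\in\{1,2,3\}$ and a right vertex $u$, let $J(i,u)=\{j:u_i(j)=u\}$. These sets have size $d^2$ and cover every index three times.

Give each set the matrix of Lemma~\ref{lem:step2}, which is $6\tau$-rigid for $\tau=d^{1.1}/6$. The stacked matrix has at most $3\nu d^{1.92}\le6nd^{-0.08}\le Rn$ rows. We show that it is $\nu$-rigid. Deleting columns and adding rows then proves the proposition with $c_1=1/d^2$.

Let $\V$ be $\nu$-sparse, and choose an inner product with $S=\sum_jP_j\preceq2\nu I$. Let $E_{i,u}$ be the spectral projection of $S_{J(i,u)}$ for the eigenvalues above $\tau$. Then $E_{i,u}\preceq S_{J(i,u)}/\tau$, so for each $i$
\[
\sum_uE_{i,u}\preceq S/\tau,\qquad\sum_u\|E_{i,u}\|_2^2\le|\V|/\tau .
\]
For $i\ne i'$, the number of $j$ with $u_i(j)=u$ and $u_{i'}(j)=u'$ is the number of common neighbors of $u$ and $u'$. This is the $(u,u')$ entry of $\frac{d^2}\nu\mathbf1\mathbf1^T+B^TB$. Hence
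\begin{equation}\label{eq:pairs}
\sum_j\|E_{i,u_i(j)}E_{i',u_{i'}(j)}\|_2^2=\sum_j\tr\big(E_{i,u_i(j)}E_{i',u_{i'}(j)}\big)\le\frac{d^2}\nu\cdot\frac{\tr S^2}{\tau^2}+4d\,\frac{|\V|}\tau\le\eta|\V|,
\end{equation}
where $\eta=2d^2/\tau^2+4d/\tau$ tends to $0$ as $d$ grows.

Put $H_j=\sum_{i}E_{i,u_i(j)}$. Since $(H_j-I)^2\succeq0$,
\[
H_j\preceq I+H_j^2-H_j=I+\sum_{i\ne i'}E_{i,u_i(j)}E_{i',u_{i'}(j)} .
\]
By \eqref{eq:exc}, this inequality, Cauchy--Schwarz and \eqref{eq:pairs},
\[
\sum_{i,u}\exc_\tau(\V,J(i,u))\le\sum_{i,u}\tr(S_{J(i,u)}E_{i,u})=\sum_j\tr(P_jH_j)\le(1+6\sqrt\eta)|\V| .
\]
For large $d$ this is at most $\frac65|\V|$, which is \eqref{eq:glue} with $w=3$.
\end{proof}

\subsection{Proof of Theorem~\ref{th:log}}

By Proposition~\ref{prop:linear} and Lemmas~\ref{lem:rigidspread} and \ref{lem:transfer}, almost all MDS codes in large characteristic are $(c_1n/2,\,c_1n)$-spreading up to dimension $k\alpha$. Put $A=5/c_1$. For large $n$ and $b\ge A\ln n$, Proposition~\ref{prop:cost} applies with $s=\lceil4\ln n/c_1\rceil$. It gives
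\[
\frac1{\cpop}\le\frac2{c_1n}+\frac2{n^2}\le\frac3{c_1n},
\]
so we may take $c=c_1/3$. \hfill$\square$

\section{Proof for $b\ge2$ and Few Parity Nodes}\label{sec:high}

We prove Theorem~\ref{th:high} with the notation of Section~\ref{sec:subspaces}, working over the algebraic closure. The hypothesis is a rank condition, so it survives this extension.

Let $\mathbf h_1,\dots,\mathbf h_n$ be the parity check columns. Since $\Phi(D)=0$, each $v\in D$ has the form $v_j=\tilde v(\mathbf h_j)$ for a unique linear map $\tilde v$ from $r$-dimensional space to $W$. Put $d_j=\dim D_j$. Let $d_0\le k\alpha$ be the maximum over all $\mathbf h$ of $\dim\{\tilde v(\mathbf h):v\in D\}$. Let $\beta=\binom{t+r-2}{r-1}$ be the dimension of the space of forms of degree $t-1$. The hypothesis implies $\beta\le n$.

\noindent{\em Step 1: $\sum_jd_j\ge\beta d_0$.} Choose $v^1,\dots,v^{d_0}\in D$ whose maps take independent values at some point. These maps are linearly independent over the polynomial ring. So the sums $\sum_l\varphi_l\tilde v^l$, with $\varphi_l$ forms of degree $t-1$, make up a space of dimension $\beta d_0$ of $W$-valued forms of degree $t$. Evaluation at $\mathbf h_1,\dots,\mathbf h_n$ maps this space into $\bigoplus_jD_j$, and it is injective by hypothesis.

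\noindent{\em Step 2: $\dim\sum_jD[\{i\}]_j\le d_i+(r-1)(d_0-d_i)$.} Fix $j\ne i$. Choose $v^l\in D$ such that the $v_i^l$ form a basis of $D_i$. Choose $u^{l}\in D[\{i\}]$ such that the $u^l_j$ complete it to a basis of $D_i+D[\{i\}]_j$.

The vectors $v_i^l+zv_j^l$ and $u_j^l$ are independent for $z=0$, hence also for some $z\ne0$. They are the values of $\tilde v^l$ and $z^{-1}\tilde u^l$ at $\mathbf h_i+z\mathbf h_j$. Therefore $\dim(D_i+D[\{i\}]_j)\le d_0$.

Now pick $r-1$ indices $j$ whose columns, together with $\mathbf h_i$, form a basis. By linearity of the maps $\tilde v$, the corresponding $r-1$ spaces $D[\{i\}]_j$ span the whole sum. Each adds at most $d_0-d_i$ dimensions to $D_i$.

\noindent{\em Step 3: decodability and privacy.} By \eqref{eq:decode}, the space $\sum_jD^+[\{i\}]_j$ contains $\xi(v)\mathbf e_u^T$ for all $v\in D^+[\{i\}]$ and $u\in[k]$. By \eqref{eq:short},
\[
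k\big(\alpha-\Delta(\{i\})\big)\le\dim\sum_jD[\{i\}]_j+\sum_{j\ne i}\big(\Delta(\{i,j\})-\Delta(\{i\})\big).
\]
Since $n-1\ge k$, Step 2 gives
\[
k\alpha\le d_i+(r-1)(d_0-d_i)+\sum_{j\ne i}\Delta(\{i,j\}).
\]
Sum over $i$, and use Step 1, $d_i\le\rho_i$ and $d_0\le k\alpha$. Averaging with Lemma~\ref{lem:privacy} gives
\[
nk\alpha\le N+(r-1)(n-\beta)k\alpha+2nN/m ,
\]
which is the first assertion.

For the second, take the largest $t$ with $\binom{t+r-1}{r-1}\le n$. Then $t=\Theta(n^{1/(r-1)})$ and $n-\beta=O(t^{r-2})$. The monomials of degree $t$ are independent functions over the algebraic closure. So their evaluation matrix at $n$ variable points has a maximal minor that is a nonzero polynomial, of degree at most $tn\le n^2$. Apply the Schwartz--Zippel lemma to the product of this minor and the $\binom nr$ minors that express the MDS property. \hfill$\square$

\section{Comparison to Known Bounds}

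Theorems~\ref{th:exact} and \ref{th:log} apply to any linear construction that, like those of \cite{TGE,ZG}, is meant to work for every MDS code over every large field with a number of stripes depending only on $n,k,b,m$.

Let $k/n\to R>0$ and $b/n\to\zeta>0$ with $R+\zeta<1$, and let $m\ge n^4$. By Theorems~\ref{th:scheme} and \ref{th:exact}, the best price that such a construction can guarantee is
\[
(1+o(1))\,\frac{R}{1-\zeta}\,n ,
\]
whereas GRS codes achieve $(1+o(1))/(1-R-\zeta)$. When $k$ divides $n-b$, the value $(b+\delta k)/\delta$ stated in \cite{TGE} is therefore asymptotically the best possible guarantee.

The price of the scheme in \cite{ZG} is at most $\binom nk/\binom{n-b}k\le\big(n/(n-k-b+1)\big)^b$. If $k/n$ is bounded away from $1$ and $b=o(\log n)$, this is $n^{o(1)}$. So the order $\log n$ in Theorem~\ref{th:log} cannot be lowered.

For fixed $r=n-k$ and $2\le b\le r$, Theorem~\ref{th:high} shows that the price $k+b$ of \cite{TGE} is asymptotically optimal among linear schemes, for almost all codes over a large field and $m\ge n^2$. GRS codes do better by a factor tending to $r-b+1$.

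\section{Conclusion}

Without collusion, all linear MDS codes have the same limiting price of privacy. With collusion, and in the regimes of Theorems~\ref{th:exact}--\ref{th:high}, linear schemes on a typical code pay a price of order $n$. Wherever the GRS price is below these bounds, reaching it with a linear scheme requires re-encoding the data.

Three questions remain open. We do not know whether nonlinear schemes obey the same bounds. Theorems~\ref{th:exact} and \ref{th:log} do not cover a fixed finite field with an unbounded number of stripes, and we give no estimate of $p_0$. Finally, when $b$ lies between $A\ln n$ and $n^{1-c}$, we have determined the order of the price but not its constant.

\section{Appendix}

\subsection{Proof of Lemma~\ref{lem:scale}}

Let $W=\C^e$, discard the zero subspaces, and let the columns of $C_j$ be a basis of $V_j$. For $0\prec X\preceq I$ put
\[
F(X)=\sum_j\ln\det(C_j^*XC_j)-\kappa'\ln\det X .
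\]
We first show that $F$ attains its minimum. Write $X=O\,\mathrm{diag}(x_1,\dots,x_e)\,O^*$, with $O$ unitary and $1\ge x_1\ge\dots\ge x_e>0$. By the Cauchy--Binet formula,
\[
\det(C_j^*XC_j)=\sum_{|J|=\dim V_j}|\det(O^*C_j)_J|^2\prod_{a\in J}x_a ,
\]
where the subscript $J$ selects rows.

Call a tuple of row sets $(J_j)$ admissible if $\sum_j|J_j\setminus[t]|\le\kappa(e-t)$ for all $0\le t<e$. For such a tuple, summation by parts gives $\prod_j\prod_{a\in J_j}x_a\ge(\det X)^\kappa$.

Choose independent rows of $O^*C_j$ greedily from the top. Then $|J_j\setminus[t]|$ is the dimension of the intersection of $V_j$ with the span of the last $e-t$ columns of $O$. By sparsity, this tuple is admissible. So the maximum of $\prod_j|\det(O^*C_j)_{J_j}|^2$ over admissible tuples is a positive continuous function of $O$. By compactness it is at least some $c_0>0$. Hence
\[
F(X)\ge\ln c_0-(\kappa'-\kappa)\ln\det X,
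\]
which tends to infinity as $\det X\to0$. Thus $F$ has a minimizer $X$.

For every $H\succeq0$, the matrix $X-zH$ is feasible for small $z>0$. Differentiating at $z=0$ gives
\[
\sum_jC_j(C_j^*XC_j)^{-1}C_j^*\preceq\kappa'X^{-1}.
\]
For the inner product $y^*Xx$, the projection on $V_j$ is $P_j=C_j(C_j^*XC_j)^{-1}C_j^*X$. So the last inequality says that $\sum_jP_j\preceq\kappa'I$ in this inner product. \hfill$\square$

\begin{thebibliography}{99}

\bibitem{TGE} R.~Tajeddine, O.~W. Gnilke, and S.~El Rouayheb, ``Private information retrieval from MDS coded data in distributed storage systems,'' \emph{IEEE Trans. Inf. Theory}, vol.~64, 2018. arXiv:1602.01458.

\bibitem{FGHK} R.~Freij-Hollanti, O.~W. Gnilke, C.~Hollanti, and D.~Karpuk, ``Private information retrieval from coded databases with colluding servers,'' \emph{SIAM J. Appl. Algebra Geom.}, vol.~1, 2017. arXiv:1611.02062.

\bibitem{CGKS} B.~Chor, O.~Goldreich, E.~Kushilevitz, and M.~Sudan, ``Private information retrieval,'' \emph{J. ACM}, vol.~45, 1998.

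\bibitem{SJ} H.~Sun and S.~A. Jafar, ``The capacity of robust private information retrieval with colluding databases,'' \emph{IEEE Trans. Inf. Theory}, vol.~64, 2018.

\bibitem{BU} K.~Banawan and S.~Ulukus, ``The capacity of private information retrieval from coded databases,'' \emph{IEEE Trans. Inf. Theory}, vol.~64, 2018.

\bibitem{ZG} Y.~Zhang and G.~Ge, ``A general private information retrieval scheme for MDS coded databases with colluding servers,'' arXiv:1704.06785.

\bibitem{SJ2} H.~Sun and S.~A. Jafar, ``Private information retrieval from MDS coded data with colluding servers: Settling a conjecture by Freij-Hollanti et al.,'' arXiv:1701.07807.

\bibitem{HFLH} L.~Holzbaur, R.~Freij-Hollanti, J.~Li, and C.~Hollanti, ``Towards the capacity of private information retrieval from coded and colluding servers,'' arXiv:1903.12552.

\bibitem{STXZ} R.~Sun, R.~Tao, J.~Xu, and Y.~Zhang, ``A disguise-and-squeeze PIR scheme for the MDS-TPIR setting and beyond,'' arXiv:2603.10769.

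\bibitem{SZ} R.~Sun and Y.~Zhang, ``The capacity of private information retrieval from coded storage systems with colluding, robust and Byzantine servers,'' arXiv:2610.37412.

\bibitem{MZ} D.~Mirandola and G.~Z\'emor, ``Critical pairs for the product Singleton bound,'' \emph{IEEE Trans. Inf. Theory}, vol.~61, 2015.

\bibitem{DFHJR} J.~V. Dinesen, R.~Freij-Hollanti, C.~Hollanti, B.~Jany, and A.~Ravagnani, ``The star product of uniformly random codes,'' arXiv:2511.17236.

\bibitem{Forster} J.~Forster, ``A linear lower bound on the unbounded error probabilistic communication complexity,'' \emph{J. Comput. Syst. Sci.}, vol.~65, 2002.

\bibitem{BCCT} J.~Bennett, A.~Carbery, M.~Christ, and T.~Tao, ``The Brascamp--Lieb inequalities: Finiteness, structure and extremals,'' \emph{Geom. Funct. Anal.}, vol.~17, 2008.

\bibitem{DGOS} Z.~Dvir, A.~Garg, R.~Oliveira, and J.~Solymosi, ``Rank bounds for design matrices with block entries and geometric applications,'' \emph{Discrete Analysis}, 2018.

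\bibitem{Tanner} R.~M. Tanner, ``A recursive approach to low complexity codes,'' \emph{IEEE Trans. Inf. Theory}, vol.~27, 1981.

\bibitem{Indyk} P.~Indyk, ``Uncertainty principles, extractors, and explicit embeddings of $\ell_2$ into $\ell_1$,'' in \emph{Proc. STOC}, 2007.

\bibitem{GLR} V.~Guruswami, J.~R. Lee, and A.~Razborov, ``Almost Euclidean subspaces of $\ell_1^N$ via expander codes,'' \emph{Combinatorica}, vol.~30, 2010.

\bibitem{DPVR} A.~De, C.~Portmann, T.~Vidick, and R.~Renner, ``Trevisan's extractor in the presence of quantum side information,'' \emph{SIAM J. Comput.}, vol.~41, 2012. arXiv:0912.5514.

\bibitem{Flanders} H.~Flanders, ``On spaces of linear transformations with bounded rank,'' \emph{J. London Math. Soc.}, vol.~37, 1962.

\bibitem{Marker} D.~Marker, \emph{Model Theory: An Introduction}. Springer, 2002, Sections 2.2 and 3.2.

\bibitem{LPS} A.~Lubotzky, R.~Phillips, and P.~Sarnak, ``Ramanujan graphs,'' \emph{Combinatorica}, vol.~8, 1988.

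\end{thebibliography}
\end{document}
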